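# Consensus Can Be Arbitrarily Unlikely in the Heterogeneous Deffuant–Weisbuch Model When the Largest Confidence Bound Is Just Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Su, Mei and Bullo proved that the heterogeneous Deffuant–Weisbuch (DW) model on $[0,1]$ reaches consensus almost surely if its largest confidence bound is at least $1$. They left open how likely consensus is below this value.

We show that, for weighting factor $1/2$ and independent uniform initial opinions, no part of their guarantee survives just below $1$. For every $R\in(0.9,1)$, every $\varepsilon>0$ and every large enough number of agents, we construct deterministic confidence bounds with maximum $R$ for which consensus has probability at most $\varepsilon$. With probability at least $1-\varepsilon$, all but boundedly many agents end near one extreme and the rest end near the other. Conversely, if $R\in(0.9,1)$ and all bounds are at least $4(1-R)$, failure of consensus is exponentially unlikely.

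## 1 Introduction

A basic question in opinion dynamics is when repeated compromise leads to agreement. In the DW model (Deffuant et al., 2000), agents meet in random pairs, and an agent moves toward its partner if their opinions differ by at most its confidence bound.

When all agents have the same bound, a large bound makes consensus likely. For uniform initial opinions, simulations place the threshold at $1/2$ (Fortunato, 2004), and Gómez-Serrano et al. (2012) analyze the mean-field limit. Lanchier and Li (2020) give a lower bound on the consensus probability that is independent of the number of agents. For uniform opinions it is positive once the common bound exceeds $3/4$.

For unequal bounds, Weisbuch et al. (2002) observed that a few open-minded agents seem to bring about consensus in the long run. Chen et al. (2020) made an extreme case rigorous. They proved convergence for weighting factors in $[1/2,1)$ and deduced that one agent with bound $r_1\ge1$ forces consensus. For $r_1<1$ and $n$ uniform opinions, they showed that consensus fails with probability at least $((1-r_1)/3)^n$, and they studied the consensus probability by simulation. Chen et al. (2024) extended the convergence theorem to all weighting factors in $(0,1)$, without estimating this probability.

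These results leave room for a robust version of the theorem, in which $r_1$ close to $1$ makes consensus likely. Indeed, failure then requires every agent to end within $1-r_1$ of an extreme. Drift to an extreme has been simulated with closed-minded agents planted at the extremes (Deffuant et al., 2002). Closest to our work, Lorenz (2010) found numerically that a few closed-minded agents can cause such drift from unstructured initial opinions.

This paper shows that the robust version is false at the standard weighting factor $1/2$. Our confidence bounds are fixed before the opinions are drawn, so closed-minded agents start all over the interval. The difficulty is to make the dynamics remove every one of them from the interior while leaving some behind at an extreme.

Section 2 states the model and our results. Section 3 proves them, with three technical lemmas deferred to the appendices. Section 4 concludes.

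## 2 The heterogeneous DW model and our main results

There are $n$ agents with opinions $x_i\in[0,1]$ and confidence bounds $r_1\ge\dots\ge r_n>0$. Agent $i$ *sees* $j$ if $|x_i-x_j|\le r_i$. At each step an independent uniformly chosen pair $\{i,j\}$ meets, and simultaneously

$$
x_i\leftarrow x_i+\mu\mathbf 1_{\{i\text{ sees }j\}}(x_j-x_i),\qquad x_j\leftarrow x_j+\mu\mathbf 1_{\{j\text{ sees }i\}}(x_i-x_j).
$$

Throughout, the initial opinions are independent and uniform on $[0,1]$.

We use Theorem 1(i) of Chen et al. (2020): for $\mu\in[1/2,1)$ and any initial state, the opinions converge almost surely to a vector $x^*$ satisfying

$$
x_i^*=x_j^*\quad\text{or}\quad|x_i^*-x_j^*|>\max\{r_i,r_j\}\qquad\text{for all }i,j. \tag{1}
$$

*Consensus* means that all $x_i^*$ are equal.

**Theorem 1 (Splitting to opposite extremes).** *Let $\mu=1/2$, $R\in(0.9,1)$, $\varepsilon>0$ and $0<\delta<(1-R)/2$. There are an integer $S$ and a number $\rho>0$ with the following property. For every large $n$ there are deterministic bounds with $r_1=R$, $r_{n-S}>1/2$ and $r_n=\rho$ such that:*

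1. *with probability at least $1-\varepsilon$, between $1$ and $S$ limit opinions lie within $\delta$ of one endpoint of $[0,1]$, and all the others lie within $\delta$ of the other endpoint;*
2. *if the last $S$ agents are removed, the consensus probability tends to $1$ as $n\to\infty$.*

**Corollary 2 (The consensus guarantee jumps at one).** *Let $\mu=1/2$. The infimum of the consensus probability over all $n$ and all bounds with $r_1=R$ equals $0$ for $0.9<R<1$, and equals $1$ for $R\ge1$.*

Any such example needs a bound of order at most $1-R$.

**Proposition 3 (Small bounds are necessary).** *Let $\mu\in[1/2,1)$ and $r_1<1$. Then*

$$
\mathbb P(\text{no consensus})\le\Big(2e(1-r_1)+e^{1-(1-\mu)r_n/(1-r_1)}\Big)^n .
$$

*For $\mu=1/2$, $r_1\ge0.9$ and $r_n\ge4(1-r_1)$, this is at most $0.92^n$.*

*Remark.* For fixed $\mu$ and $r_n$, and $r_1$ close enough to $1$, this bound is at most $(3e(1-r_1))^n$. In that regime the lower bound of Chen et al. (2020) is therefore sharp up to the constant in the base. Theorem 1 shows that, when $r_n$ is unrestricted, the failure probability can instead be close to one.

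## 3 Proof of the results

Most agents in our example form a *body*, which collapses to $1/2$ and then moves like a single particle. It is pulled by four kinds of *special* agents, and it captures those it comes close to.

The *collectors* herd the surviving *drivers* and *keepers* into two camps, one at each endpoint. The body runs toward one camp, say the right one, and is thrown back by the other. It then crosses to the left end, capturing the almost immobile *anchors* on its way, and stops just short of the last anchor. Finally, a fluctuation in the right camp pulls it away, and it crosses to the right end.

### 3.1 Construction of the population

For a large integer $K$, set

$$
q=K^{-1.4},\quad p=K^{-2.2},\quad w=K^{-6},\quad u=e^{-K},
$$

$$
L=\lceil K^{2.3}\rceil,\quad Z=\lceil K^{4.52}\rceil,\quad M=pZ\sim K^{2.32}.
$$

For a large integer $H$ and a small $\rho>0$, the $S=H+Z+L+K$ special agents are as follows.

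| Type | Number | Confidence bounds |
|---|---|---|
| collectors | $H$ | $\frac12-uk/H$, $k=1,\dots,H$ |
| drivers | $Z$ | $0.14$ |
| keepers | $L$ | $0.13$ |
| anchors | $K$ | $\rho$ |

Let $\phi$ vanish beyond $R$ and interpolate linearly between these values.

| $d$ | $0$ | $\frac12+w$ | $\frac12+2w$ | $0.85$ | $0.85+w$ | $0.9$ | $0.9+w$ | $R$ |
|---|---|---|---|---|---|---|---|---|
| $\phi(d)$ | $1$ | $1$ | $q$ | $q$ | $p$ | $p$ | $w$ | $0$ |

The body consists of the agents $i\le N:=n-S$, with $r_i=\sup\{d:\phi(d)>(i-1)/N\}$. Thus $r_1=R$, every body bound exceeds $\frac12+w$, and a fraction $\phi(d)+O(1/N)$ of the body has bound at least $d$.

We run the model in continuous time, with each pair meeting at rate $1$. This does not change the limit opinions.

We take limits in the order $n\to\infty$, $\rho\to0$, $H\to\infty$, $K\to\infty$. An event holds *with high probability* (whp) if its probability tends to $1$ in this iterated limit. In this section, $c$ and $C$ denote positive absolute constants that may change from line to line.

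### 3.2 The reduced dynamics and its connection to the DW model

Let $m$ be the mean opinion of the body, and put

$$
V=\sum_{i\le N}(x_i-m)^2,\qquad t_0=\frac{(\log n)^2}{n},\qquad\eta=n^{-1/10}.
$$

Lemmas 4–6 are proved in Appendices A–C.

**Lemma 4 (Gathering).** *Fix $K$ large, $H$ and $\rho$. With probability tending to $1$ as $n\to\infty$,*

$$
\sup_{t\le t_0}|m(t)-\tfrac12|=o(1),\qquad V(t_0)\le\log n,\qquad\int_0^{t_0}V\,dt\le C .
$$

*Without the special agents, $V(t_0)\to0$ in probability.*

For a special agent $j$, write $D_j=|x_j-m|$. It is *captured* at the first time $t\ge t_0$ at which $D_j\le r_j-4\eta$, and it is *free* before that. Its moves have length at most $r_j/2$, so while free it stays on one side of $m$. Its *depth* is its distance to the endpoint of $[0,1]$ on that side.

Define the pulls from the right and left, and the *scout measure*, by

$$
F_\pm=\frac12\sum_{\substack{j\text{ free}\\ \pm(x_j-m)>0}}\phi(D_j)D_j,\qquad
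\sigma=\sum_{j\text{ free}}\phi(D_j)\sum_{k\ge1}2^{k-1}\delta_{m+2^{-k}(x_j-m)} .
$$

The measure $\sigma$ describes body agents that are briefly displaced. A body agent attracted by $j$ jumps halfway to it. Its next meeting leaves two agents a quarter of the way there, and so on.

**Lemma 5 (Reduced dynamics).** *Fix $K$ large, $H$, $\rho$ and $T$. The following hold uniformly for $t_0\le t\le t'\le T$, with errors that tend to $0$ in probability as $n\to\infty$.*

*(a)* $m(t')-m(t)=\int_t^{t'}(F_+-F_-)+o(1)$.

*(b) All captured agents are within $2\eta$ of $m$, except during a total time $o(1)$.*

*(c) For every fixed Lipschitz function $g$ that vanishes near $0$,*

$$
\int_t^{t'}\sum_{i\le N}g(x_i-m)=\int_t^{t'}\!\!\int g(x-m)\,\sigma(dx)+o(1).
$$

Apply (c) to functions just above and just below the indicator of an interval. This shows that, away from $m$, a free agent meets body agents at rate $\sigma$. The statement concerns time-integrated rates and allows an arbitrarily small error in position. We call these body agents *scouts*.

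The $\sigma$-mass at distance at least $d$ on the right of $m$ is at most $2F_+/d$. Writing $n_\pm$ for the number of free agents on each side, we obtain three rules for a free agent $j$ on the right. Their mirror images hold on the left.

- **(R1)** Scouts lie at most halfway from $m$ to an endpoint.
- **(R2)** If $D_j-r_j\ge d>0$, then $j$ moves at rate at most $n_++3F_+/d$.
- **(R3)** Moves that do not capture $j$ occur at rate at most $n_++7F_+/D_j$.

For (R3), note that the partner in such a move is at distance at least $\max\{D_j-r_j,2r_j-D_j\}-o(1)$ from $m$. This maximum is at least $D_j/3$, and also at least $r_j/2$.

**Lemma 6 (Anchors stay put).** *Fix $K$ large, $H$ and $T$. As $n\to\infty$ and then $\rho\to0$, the largest displacement of an anchor before its capture and before time $T$ tends to $0$ in probability.*

From now on we suppress the errors in Lemmas 5 and 6. They vanish in the first two limits, whereas every margin used below depends only on $K$ and $H$, and the time horizon depends only on $K$. Thus we write $\dot m=F_+-F_-$, and we treat each anchor as a fixed point that is captured when $m$ reaches it.

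**Lemma 7 (Survival).** *Tag $k$ agents. Suppose that, up to a stopping time, the rate of each one's first move has integral at most $A$. Then, with probability $1-O_A(1/k)$, at least $e^{-A}k/2$ of them have not moved by that time.*

**Proof.** Sum $\exp(\text{integrated rate})$ over the unmoved tagged agents. This is a martingale that starts at $k$. A meeting moves at most two agents, so its variance is $O_A(k)$. Apply Chebyshev's inequality. ∎

Put $\zeta=K^{-0.1}$. The initial anchor positions $y_1,\dots,y_K$ whp have the following properties, which we assume henceforth.

- **(A1)** Each interval of length $\ell\ge K^{-1/2}$ in $[0,1]$ contains between $K\ell/2$ and $2K\ell$ anchors.
- **(A2)** No anchor is within $K^{-2}$ of $0$, $\frac12$ or $1$. At each end, the two outermost anchors are more than $K^{-1.1}$ apart.
- **(A3)** The sum $\sum_j(y_j-\frac12)$ is at distance at least $\zeta$ from $\frac12\mathbb Z$.

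For (A3), observe that the sum is uniform modulo $\frac12$.

### 3.3 Formation of two camps

Write $s=m-\frac12$. Let $H_\pm$ count the free collectors on each side, and let $J_\pm(t)=\int_{t_0}^tH_\pm$. While $|s|\le u$, free collectors have depth at most $2u$, and

$$
F_\pm=\big(\tfrac14+O(u)\big)H_\pm+O(Z). \tag{2}
$$

**Lemma 8 (The collectors last long enough).** *Fix $K$ and $J^*\ge1$, and let $t_1$ be the time at which $J_++J_-=J^*$. There is $\theta>0$, independent of $H$, such that*

$$
|s|<u\quad\text{and}\quad H_++H_-\ge\theta H\qquad\text{on }[t_0,t_1],
$$

*with probability tending to $1$ in the first three limits. On this event, $t_1\to0$ and $J_\pm(t_1)\ge J^*/3$.*

**Proof.** Divide $[t_0,t_1]$ into blocks in which $J_++J_-$ grows by $u$. We prove by induction on blocks that $|s|\le u-g$ and $H_++H_-\ge\theta H$ for some constants $g\in(0,u/2]$ and $\theta>0$. These constants may shrink from block to block.

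Suppose this holds up to the start of a block, where by symmetry $s\ge0$. Stop the block early if $H_++H_-$ falls below $\theta'H$, with $\theta'\le\theta$ chosen below. By (2), $s\ge-u/3$ during the block.

Tag the collectors with initial opinion at most $g/4$ and bound at most $\frac12-u+g/4$. They form a positive fraction of all collectors. Until it moves, each has $D_j-r_j\ge g/2$. By Lemma 4 and (R2), its integrated rate from time $0$ to the end of the block is at most $C/g^2+CJ^*/g$.

This bound does not depend on $\theta'$. By Lemma 7, we can therefore choose $\theta'$ so that $H_-\ge2\theta'H$ throughout. In particular, the block is not stopped early.

Let $g'=\frac12\min\{g,\theta'u/2\}$. When $s>u-2g'$, a free collector on the right has bound at most $\frac12-u+2g'$. Hence $H_+\le\theta'H/2+1$, and (2) gives $\dot s<0$. Thus $|s|\le u-g'$ throughout the block, completing the induction.

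Finally, $t_1-t_0\le J^*/(\theta H)$. Integrating $\dot m=F_+-F_-$ and using (2) gives $|J_+-J_-|\le CuJ^*$. ∎

**Lemma 9 (Two camps and a choice of direction).** *Whp there is a time $t_2\le1$ at which $|s|=3w$, all anchors are free, and no collector is free. At that time every free driver or keeper has depth at most $3u$, and each side has at least $cZ$ free drivers and $cL$ free keepers.*

**Proof.** *Step 1: herding.* A driver or keeper that starts at depth at most $0.1$ sees no body agent within $1/4$ of $m$. By Lemmas 4 and 7, each side has at least $cZ$ drivers and $cL$ keepers at depth at most $0.1$ at time $t_0$.

Since $t_1\to0$, whp all non-capturing moves of drivers and keepers during $[t_0,t_1]$ are caused by collectors and their scouts. Measure time on each side by $J_\pm$. A free driver or keeper then meets

- collectors, at depth at most $2u$, at rate $1$;
- scouts at depth $\frac14+O(u)$, at rate $1$;
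- scouts at depth $\frac38+O(u)$, at rate $2$.

Later generations of scouts are within $0.063<r_j/2$ of $m$, so a move toward one of them results in capture.

If the agent has depth at most $0.128$, one meeting with a collector brings it to depth at most $0.1$. Otherwise its depth lies in $(0.128,0.371)$, and it sees the scouts at depth $\frac14$. Six meetings with them bring it within $0.002$ of that depth. Six meetings with the scouts at depth $\frac38$ then capture it.

Thus, in each unit of the clock $J_\pm$, the agent has probability at least $c$ of being captured or of reaching depth at most $0.1$. At such depths it sees no scouts, and each meeting with a collector at least halves the excess of its depth over $2u$. Taking $J^*$ large in terms of $K$ gives the assertions about drivers and keepers at time $t_1$.

*Step 2: the collectors disappear.* Consider the next $20w/\zeta$ units of time, stopping if $|s|=3w$. Since $KZw/\zeta\to0$, whp no driver or keeper meets an anchor in this period. They see no scouts by (R1). A collector that moves toward an anchor or a scout lands at depth at least $K^{-2}/2$ and is captured. Hence all free agents other than anchors keep depth at most $3u$.

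While $|s|\le w$, the whole body sees every free agent. A free collector sees all scouts on its side at distance at least $2(|s|+u)$ from $m$. It is therefore captured at rate at least

$$
\frac{c\,(Z+H_\pm)}{|s|+u}. \tag{3}
$$

So $H_\pm$ decreases at rate at least $cH_\pm^2/w$. Whp, within time $w/\zeta$, either all collectors are captured or $|s|$ reaches $w$.

In the second case they are whp all captured as well. Suppose that $s$ reaches $w$. Once $s>u$, no collector is free on the right, so $\dot s\le CZ$. Since $s$ crosses $(u,2u)$, only $O(Z)$ collectors remain on the left when it first reaches $2u$. On the way from $2u$ to $w$, the rate (3) has integral at least $c\log(w/2u)\ge cK$. Thus whp none survives.

*Step 3: departure.* With no free collectors and $|s|\le3w$,

$$
\Gamma:=\sum_{j\text{ free}}(x_j-m)\in\sum_j\big(y_j-\tfrac12\big)+\tfrac12\mathbb Z+O(wZ).
$$

By (A3), $|\Gamma|\ge\zeta/2$. Its sign is constant because no further agent is captured. Say it is positive. For $s\ge-w$, every free agent on the right has $\phi(D_j)=1$, so $\dot m\ge\Gamma/2$. Thus $s$ reaches $3w$ within time $16w/\zeta$. ∎

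By symmetry, we assume from now on that $s(t_2)=3w$. The free drivers and keepers on each side form that side's *camp*.

### 3.4 The rebound and the crossing to the left

**Lemma 10 (Rebound).** *Whp, within time $o(1)$ after $t_2$, the mean $m$ rises to $0.855$ and then falls to $0.3$, without exceeding $0.862$. At the time $t_4$ when it reaches $0.3$, the right camp has between $cL$ and $CM$ members. All of them lie in $[0.849,1]$, and all but at most $K$ lie in $[0.9,1]$.*

**Proof.** *Step 1: the left camp stays in place.* Fix a large constant $C_1$. Consider the $C_1/M$ units of time after $t_2$, stopping if $m=0.49$. Let $n_c$ be the size of the left camp, and let $Y$ count its members of depth greater than $0.002$. Stop also if one of these $Y$ members meets an anchor, or if the camp's mean depth exceeds $K^{-1.2}$.

Until then, all depths in the camp are at most $0.072$. Its members therefore all see one another, and by (R1) they see no scouts. Only meetings with anchors change the mean depth, by a total of $O(K/M)=o(K^{-1.2})$ in expectation.

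Anchors increase $\Phi=\sum_{\text{left camp}}(x_j-0.001)_+$ at rate at most $Kn_c$. Meetings within the camp cannot increase it, by convexity. At least $n_c/2$ members have depth at most $0.0005$. A meeting between one of them and a member counted by $Y$ lowers $\Phi$ by at least $0.0005$. Hence

$$
\mathbb E\int Y\,dt=O(K/M). \tag{4}
$$

The probability that a member counted by $Y$ meets an anchor is thus $O(K^2/M)=o(1)$. So whp neither additional stopping condition occurs.

*Step 2: the run to the right.* Tag the drivers of the right camp. While $m\le0.855$, an unmoved one has $D_j-r_j\ge0.004$. Since $n_+\le CF_++K$, rule (R2) bounds its rate by $CF_++K$. By Lemma 7, $F_+\ge cZ$ as long as $\int_{t_2}^tF_+\le1$.

Meanwhile $F_-=o(Z)$, for the following reason. Whp no member of the left camp meets an anchor during the first $K^{-1.1}/Z$ units of time. In that period all its members have $\phi(D_j)=q$, and $s$ grows to at least $cK^{-1.1}$. Afterwards, the bound on the mean depth shows that only $o(Z)$ members are within $\frac12+2w$ of $m$.

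It follows that $m$ reaches $0.855$ in time $O(1/Z)$, before $\int F_+$ reaches $1$.

*Step 3: the turn.* Let $t_3$ be the next time that $m=0.849$. By Step 1 and the definition of $\phi$,

$$
F_-\ge cM\quad\text{for }m\le0.87,\qquad F_-\le CM+Y\quad\text{for }m\ge0.853. \tag{5}
$$

When $m>0.861$, no driver is free on the right, so $F_+\le L+K=o(M)$. Hence $m$ stays below $0.862$.

Before $t_3$, every free driver on the right has $D_j\in[0.14,0.151]$. It sees the first-generation scouts of all such drivers, and meeting one captures it. If $k$ of these drivers remain, their number therefore falls at rate at least $k^2$. Whp it is small enough after time $C/M$ that $F_+\le F_-/2$. By (5), $t_3-t_2\le C/M$. This constant does not depend on $C_1$, so we may take $C_1$ larger.

During the first descent from $0.855$ to $0.853$, (4) and (5) give $\int F_+\le C$. They also show that $F_+\le CM$ at some instant. From that instant on, the right camp has at most $CM$ members and $F_+\le CM$. Consequently $\int_{t_2}^{t_3}F_+\le C$.

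*Step 4: the return.* For $0.49\le m\le0.849$, we have $F_-\ge cqZ\gg M$. So $m$ reaches $0.49$ in time $O(1/(qZ))$. Now tag the members of the left camp of depth at most $0.0005$. As in Step 2, they carry $m$ to $0.3$ in a further time $O(1/Z)$.

Thus $\int_{t_2}^{t_4}(F_++n_+)\le C$. An unmoved keeper on the right has $D_j-r_j\ge0.007$ throughout. By (R2) and Lemma 7, at least $cL$ keepers are still free at $t_4$.

On $[t_3,t_4]$, rule (R3) shows that each member of the right camp makes non-capturing moves with integrated rate $O(M/(qZ))=O(p/q)$. We have

$$
M(p/q)^3\sim K^{-0.08},\qquad M(p/q)^2\sim K^{0.72}.
$$

So whp no member makes three such moves, and at most $K$ members make two. At time $t_3$, each member had $x_j\ge0.849+r_j$, and its moves have length at most $r_j/2$. The claims about positions follow. ∎

In particular, at time $t_4$ every anchor beyond $0.863$ is free, and every free anchor on the right lies beyond $0.854$.

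**Lemma 11 (The body is held at the left end).** *Whp the following hold from $t_4$ until $m$ returns to $0.4$ or the time horizon ends.*

1. *The right camp loses no members and stays in $[0.849,1]$.*
2. *The mean reaches $K^{-0.4}$ at a time $t_5\le t_4+1$. From then on, the free agents on the left are anchors in $[0,K^{-0.4}]$, and $F_-\le K^{0.6}$.*
3. *The leftmost anchor remains free.*

**Proof.** For $m\le0.4$, all scouts lie in $[0,0.7]$. A camp member in $[0.849,1]$ sees nothing below $0.709$. So it is moved only by other free agents on the right, which proves the first claim.

The sum $\sum_{\text{right camp}}(0.854-x_j)_+$ does not increase. For mutual moves, and for moves toward anchors, this follows from convexity. A one-sided move of a driver toward a keeper ends beyond $0.849+0.065$. Hence at most $5K$ camp members lie in $[0.849,0.853]$ at any time. Therefore

$$
F_+\le CqM=o(K)\quad(m\le0.3),\qquad F_+\le C(pM+qK)=O(K^{0.12})\quad(m\le0.002).
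$$

While $m$ is descending and $m\ge K^{-0.4}$, the anchors in $[0,m/2]$ give $F_-\ge Km^2/16$ by (A1). This exceeds $F_++1$, so $m$ reaches $K^{-0.4}$ within unit time. By then every driver and keeper on the left has been captured. At most $2K^{0.6}$ anchors remain there, proving the second claim.

A free anchor in $(0.87,0.88)$ ensures that $F_+\ge p/5$. If $m$ is within $p/5$ of the leftmost anchor, then by (A2) that anchor is the only free agent on the left. In that case $F_-\le p/10<F_+$, so $m$ cannot reach it. ∎

### 3.5 Design of a control algorithm

To release the body, we use the method of Chen (2017) and Chen et al. (2020). We find a bounded sequence of meetings that works from any current state, and wait for it to occur. Here we control only meetings among special agents, so its probability does not depend on $n$.

**Lemma 12 (Release).** *There is $T_0$, depending only on $K$, such that whp $m$ reaches $0.16$ between times $t_5$ and $T_0$.*

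**Proof.** By (A1), a bounded number of meetings with free anchors can move any member of the right camp into $[0.99,1]$, or into $[0.87,0.88]$. Call it *hiding* the camp to move all its members into the first interval, and *showing* the camp to move them all into the second.

Since $|\dot m|\le CM$, we can schedule either operation in a time, depending only on $K$, during which $m$ moves by at most $0.01$. We forbid all other meetings between free agents on the right.

When the camp is shown and $m\le0.16$,

$$
F_+\ge cpL\ge cK^{0.1},\qquad\text{and}\qquad F_+\ge cqL\ge cK^{0.9}\ \text{ if }m\ge0.03. \tag{6}
$$

*Case I: $m\ge0.05$.* Show the camp. Since $F_-\le K^{0.6}$, the second bound in (6) takes $m$ to $0.16$ within unit time.

*Case II: $m<0.05$.* Hide the camp and wait for time $K^2$. While $m\le0.06$, the hidden camp contributes only $O(wM)$ to $F_+$. If $m\ge0.003$, then

$$
F_+\le qK\ll0.001\le F_- .
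$$

If $m\le0.003$ and the second anchor from the left is still free, then (A2) gives

$$
F_+\le pK=K^{-1.2}\ll\tfrac12K^{-1.1}\le F_- .
$$

So after the wait, the leftmost anchor is the only free agent on the left, and $F_-\le1$. Now show the camp. The first bound in (6) takes $m$ to $0.16$ within unit time.

In both cases the schedule has duration at most $T_1(K)$. Conditional on the past, it has probability at least $\beta(K)>0$. Repeating the attempt $\lceil K/\beta\rceil$ times proves the lemma. ∎

### 3.6 Final proofs

**Proof of Theorem 1.** Take the time horizon $T=T_0+3$, and work on the events above. For $0.16\le m\le0.4$, the entire right camp is within $0.84$ of $m$. Thus $F_+\ge cqL\gg F_-$, and $m$ reaches $0.4$.

For $0.39\le m\le0.85$, the anchors in $(0.87,0.88)$ give $F_+\ge cK$. For $0.85\le m\le1-\delta/2$, those in $(1-\delta/4,1]$ give $F_+\ge c\delta^2K$. Since $F_-\le K^{0.6}$, the mean reaches $1-\delta/2$ by time $T_0+2$.

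The free anchors on the left are now farther than $R$ from $m$. So $F_-=0$, the mean does not decrease, and $\sigma$ has no mass on the left. By Lemma 5(b) and (c), there is an instant in the next unit of time at which all body agents and captured agents lie in $[1-\delta,1]$. So do all free agents on the right.

The other agents are anchors in $[0,\delta]$, and there is at least one of them by Lemma 11. Since $1-2\delta>R$, the two groups never interact again.

Choosing $K$, then $H$, then $\rho$, and finally $n$ large makes the failure probability at most $\varepsilon$. This proves the first assertion.

Without the special agents, Lemma 4 shows that the diameter at time $t_0$ tends to $0$ in probability. The second assertion then follows from (1). ∎

**Proof of Corollary 2.** Use Theorem 1 for $R<1$, and (1) for $R\ge1$. ∎

**Proof of Proposition 3.** We adapt the convexity argument of Gómez-Serrano et al. (2012). Let $a=(1-\mu)r_n$ and $\psi(x)=\min\{x,1-x,a\}$.

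Mutual moves do not decrease $\sum_i\psi(x_i)$, because $\psi$ is concave. A one-sided move concerns two opinions more than $r_n$ apart. It therefore ends in $[a,1-a]$, where $\psi$ is maximal. So the sum never decreases.

If consensus fails, (1) shows that each limit opinion is farther than $r_1$ from some other limit opinion. Each is thus within $1-r_1$ of an endpoint, and hence $\sum_i\psi(x_i(0))\le n(1-r_1)$.

For a uniform variable $X$, we have $\mathbb Ee^{-\lambda\psi(X)}\le2/\lambda+e^{-\lambda a}$. Markov's inequality with $\lambda=1/(1-r_1)$ gives the result. ∎

## 4 Conclusions

For $\mu=1/2$, the consensus condition $r_1\ge1$ of Chen et al. (2020) cannot be relaxed slightly, even if one asks only for a fixed positive probability of consensus from uniform opinions. A bounded number of randomly placed closed-minded agents can carry an arbitrarily large population to one extreme and split it from the agents left at the other.

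The example is a worst case. Its constants are enormous, and it says nothing about typical confidence bounds. We have not treated $\mu\ne1/2$ in Theorem 1. Our $\rho$ is also far smaller than the limit $4(1-R)$ imposed by Proposition 3, and the largest admissible value remains open.

## A The proof of Lemma 4

*The mean-field stage.* Use the time $\xi=Nt$. On a bounded interval, the set of agents that influence a given agent has bounded expected size. With probability $1-o(1)$, the histories of two randomly chosen body agents are disjoint trees containing no special agent.

Empirical moments therefore converge to those of a limit in which an agent meets independent copies of itself at rate $1$, with bounds having tail function $\phi$. This is the usual propagation-of-chaos argument; compare Gómez-Serrano et al. (2012, Section 4). The limit is invariant under reflection about $\frac12$.

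Let $A,A'$ be independent copies of $|x-\frac12|$ in this limit, and put $v=\mathbb EA^2$ and $\pi=\mathbb P(A\le\frac14)$. Consider the change in $A^2+A'^2$ at a meeting.

- If the opinions are on the same side of $\frac12$, the change is $-(A-A')^2/2$.
- If they are on opposite sides, it is at most $(A-A')^2/4$, whoever moves. It equals $-(A+A')^2/2$ when $A,A'\le\frac14$.

The two cases are equally likely given $A,A'$. Hence

$$
v'\le-\tfrac1{16}\mathbb E(A-A')^2-\tfrac18\mathbb E\big[(A+A')^2;A,A'\le\tfrac14\big]\le-\frac{\pi^2}{32}\,v. \tag{7}
$$

For the last inequality, integrate $A^2\le2(A-A')^2+2A'^2$ over $\{A'\le\frac14\}$ and multiply by $\pi$.

Suppose first that all bounds equal $\frac12$. Then $\mathbb EA$ starts at $\frac14$, initially decreases strictly, and never increases, by convexity. So $\pi$ is bounded below for $\xi\ge1$. By (7), $v(\xi_0)\le1/32$ for some absolute constant $\xi_0$.

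On a finite tree, our dynamics agrees with this homogeneous one unless some bound exceeds $\frac12+2w$ or some homogeneous meeting distance lies in $(\frac12,\frac12+2w]$. The probability of these exceptions tends to $0$ as $K\to\infty$. Thus $v(\xi_0)\le1/20$ for our dynamics when $K$ is large.

Since $v$ is nonincreasing, $\pi\ge1/5$ from then on. So $v(\xi)\le Ce^{-c\xi}$ with absolute constants. On bounded intervals of $\xi$, symmetry also gives $m\to\frac12$, uniformly because $m$ changes by at most $1/N$ per meeting.

*The final contraction.* Given $\theta>0$, wait until a fixed time $\xi$ at which $V\le\theta N$ with probability $1-o(1)$. Then stop if $|m-\frac12|>w/2$ or $V>c_0w^4N$, where $c_0$ is a small absolute constant.

Before stopping, all but $4V/w^2$ body agents are within $w/2$ of $m$. Every meeting within the body that involves one of these central agents is mutual. Writing $\mathcal L$ for the generator in the original time scale, we get

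$$
\mathcal LV\le-\tfrac14\big(N-4V/w^2\big)V+C(V/w^2)^2+CSN\le-NV/8+CSN .
$$

The total variation of $m$ grows at rate at most $C(V/w^2)^2/N+S\le CV+S$.

Up to time $t_0$, both $\int V$ and the variation of $m$ therefore have expectation $O(\theta)+o(1)$ in this stage. The probability of stopping is $O(\theta/w^4)+o(1)$. On the event of not stopping, $V(t_0)$ has expectation at most $Ne^{-c(\log n)^2}+CS$.

Letting $n\to\infty$ and then $\theta\to0$ proves the lemma, including the case $S=0$. ∎

## B The proof of Lemma 5

Here constants may depend on all the fixed parameters. Put $\tau=(\log n)^2/n$. The *core* consists of the body agents within $\eta$ of $m$. Every other agent, including each special agent, is an *outsider*.

Stop if $V>3\log n$, or if a body agent or captured agent $i$ has $|x_i-m|>r_i-2\eta$. Before stopping, there are at most $n^{0.21}$ outsiders, and all body agents and captured agents see the whole core. We first show that stopping before $T$ has probability $o(1)$.

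*The variance stays small.* A meeting between a body agent $i$ and a core agent $j$ lowers $V$ by at least $(x_i-x_j)^2/2$. This also holds if only $i$ moves, since then $|x_i-x_j|>\frac12$. All other meetings have total rate $O(N)$ and raise $V$ by $O(1)$. Thus

$$
\mathcal Le^V\le Ne^V(C-V/10)\le C'N .
$$

Since $V(t_0)\le\log n$, the probability that $V$ exceeds $3\log n$ is $O(n^{-2})$.

*No agent is lost.* A meeting that changes $m$ involves a special agent or a body agent at distance at least $\frac14$ from $m$. Such meetings have total rate $O(n\log n)$.

Poisson tail estimates and union bounds now show that the following hold with probability $1-o(1)$.

- In each time window of length $2\tau$, the mean moves by $o(\eta)$.
- Each agent has at least $\log n$ meetings with core agents in each window of length $\tau$.
- No agent has three meetings with outsiders within time $2\tau$. The union bound is $O(n\tau^2n^{0.63})$.
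- No special agent has two meetings with outsiders within time $2\tau$, or one in the $\tau$ units of time following its capture.

Every move halves the weight of an agent's earlier position. So an agent that has seen the core and met no outsider for time $\tau$ is within $2\eta$ of $m$.

A captured agent consequently returns to this neighborhood, and each later excursion has size at most $r_i/2+3\eta$. It cannot trigger the stopping rule. Its excursions have expected total duration $O(\tau n^{0.21})$, which proves (b).

Now consider a body agent $i$. It cannot trigger the rule before $t_0+2\tau$, because $m=\frac12+o(1)$ then. Later, if it has had at most one meeting with an outsider in the last $\tau$ units of time, it is within $\frac12+2\eta$ of $m$.

Suppose instead that it has moved toward two outsiders, at distances $d_1$ and $d_2$ from $m$. It was within $2\eta$ of $m$ before the first move, so $d_1\le r_i+2\eta$. It was within $d_1/2+2\eta$ before the second move, which has length at most $r_i/2$. Triggering the rule therefore requires

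$$
|d_1-r_i|\le10\eta\qquad\text{and}\qquad d_2\ge\tfrac12 .
$$

Only $O(\log n)$ agents are at distance at least $\frac12$ from $m$. Since $\phi$ is Lipschitz, each satisfies the first condition for $O(n\eta)$ body agents $i$. The expected number of such pairs of meetings is $O(n\eta\tau\log^2n)=o(1)$. Thus stopping has probability $o(1)$.

The same reasoning bounds the expected number of body agents farther than $\frac12+w/2$ from $m$, at any given time, by

$$
O\big(n(\tau n^{0.21})^2\big)=o(1). \tag{8}
$$

*Proof of (a).* A special agent $j$ contributes $\frac12\phi(D_j)(x_j-m)+o(1)$ to the drift of $m$. By (b), captured agents contribute $o(1)$ after integration.

Mutual moves within the body preserve $m$. A one-sided move within the body involves two outsiders or an agent counted in (8), so these moves also contribute $o(1)$. The martingale part of $m$ has variance $O((\log n)/n)$.

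*Proof of (c).* We use a test-function argument of the kind standard in stochastic averaging (Kurtz, 1992). Define

$$
G(x)=\sum_{k\ge0}2^kg(2^{-k}x),\qquad U=\sum_{i\le N}G(x_i-m).
$$

On $[-1,1]$, the first sum has boundedly many nonzero terms. So $G$ is Lipschitz, vanishes near $0$, and satisfies $G(x)-2G(x/2)=g(x)$.

A mutual meeting of a body agent $i$ with a core agent changes $U$ by $-g(x_i-m)+O(\eta)$. It changes $U$ at all for only $O(\log n)$ choices of $i$. A core agent moving toward a free agent $j$ changes $U$ by $G((x_j-m)/2)+O(\eta)$. Therefore

$$
\frac{\mathcal LU}{N}=-\sum_{i\le N}g(x_i-m)+\sum_{j\text{ free}}\phi(D_j)\,G\Big(\frac{x_j-m}2\Big)+\text{error}.
$$

The error has time integral $o(1)$. Indeed, pairs of outsiders contribute $O(n^{0.42}/N)$, and changes of $m$ contribute $O((\log n)^2/N)$. Captured agents are covered by (b), and the remaining one-sided meetings by (8).

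Finally, $|U|=O(\log n)$, and the martingale part of $U/N$ has variance $o(1)$. Integrating the display gives (c). ∎

## C The proof of Lemma 6

Here constants may depend on $K$, $H$ and $T$, but not on $\rho$.

By Lemma 4, an anchor that starts a fixed distance from $\frac12$ makes a tight number of moves before $t_0$. Each has length at most $\rho/2$. Since initial positions are uniform, we may ignore this period.

After $t_0$, rule (R3) shows that an anchor at distance $D$ from $m$ makes non-capturing moves at rate at most $C/D$. Its path length thus has compensator density at most $C\rho/D\le C$, and martingale variance $O(\rho)$. Up to a uniform error $o(1)$, its speed is at most $C$, and is at most $C/\Lambda$ whenever $D\ge\Lambda\rho$.

The other special agents make a tight number of moves while free, again by (R3). The capture of an anchor changes $f=F_+-F_-$ by $O(\rho)$. Since $\phi$ is Lipschitz, $f$ is within $o(1)$ of a function that is uniformly Lipschitz between a tight number of jumps.

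Fix $v>0$ and take $\Lambda\ge1$ with $C/\Lambda\le v/2$. Cut time whenever $f$ has changed by more than $v$ since the last cut. This gives a tight number of intervals. Consider one of them, of length $\ell$, and one anchor.

*Case I: initially $|f|\le2v$.* The mean moves by at most $3v\ell$. Between the first and last times at which $D\le\Lambda\rho$, the anchor's net displacement equals that of $m$, up to $O(\Lambda\rho)$. Before and after these times, its speed is at most $v/2$. The same reasoning applies to every initial part of the interval. So its displacement never exceeds $4v\ell+o(1)$.

*Case II: initially $|f|>2v$.* The mean moves monotonically with speed at least $v$. Whenever $D\le\Lambda\rho$ and no trial is running, start a trial of duration $2\Lambda\rho/v$. With conditional probability at least $e^{-2C\Lambda/v}$, the anchor makes no non-capturing move during the trial.

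If $m$ is approaching, such a trial captures the anchor, unless the interval ends first. If $m$ is receding, it ends with capture or with $D\ge2\Lambda\rho$, again unless the interval ends. In the receding case, $e^{-D/\rho}$ is a supermartingale while $D\ge\Lambda\rho$, because

$$
-v+\frac C\Lambda\,(e^{1/2}-1)<0 .
$$

So the probability of returning from $2\Lambda\rho$ to $\Lambda\rho$ within the interval is at most $e^{-\Lambda}$.

The number of trials therefore has a geometric tail, uniformly in $\rho$. The time spent with $D\le\Lambda\rho$ is $O(\rho)$ in probability, and the displacement is at most $v\ell+o(1)$.

Summing over the intervals bounds the displacement by $4vT+o(1)$. Since $v$ is arbitrary, the lemma follows. ∎
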